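# Saving Memory with Secure Learned Bloom Filters on Low-Rank Embeddings Is Equivalent to LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Bloom filter (LBF) exploits structure in its $n$ keys to get below the $n\log(1/\varepsilon)$ bits that a classical Bloom filter (CBF) needs for false positive rate $\varepsilon$. One-way functions secure a CBF against adaptive adversaries at almost no cost in memory. We show that preserving an LBF's saving under attack can require a specific algebraic assumption.

We study static filters with deterministic queries and constant $\varepsilon$ that receive each element together with a public binary embedding. The embeddings of the keys have low rank over $\mathbb F_2$, and those of non-keys are uniformly random. We prove that a secure filter can save a constant fraction of the classical memory on inputs of rank at most $\rho n$, for some constant $\rho>0$, if and only if Learning Parity with Noise (LPN) is hard at some constant noise rate. No such saving is possible against computationally unbounded adversaries with polynomially many queries, whatever independent oracle the filter uses. This rules out fully black-box constructions from one-way functions. In the random oracle model, the equivalence and the impossibility also hold with no embedding oracle, for explicit families of sets.

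## 1 Introduction

A Bloom filter stores a set $S$ of $n$ keys so that every key is accepted and any other element is accepted with probability at most $\varepsilon$. For arbitrary sets in a large domain, this takes about $n\log(1/\varepsilon)$ bits [6]. Learned Bloom filters [17, 19] aim to do better on structured sets. A learning model recognizes most keys, and a small backup filter holds the rest.

An adversary who sees the answers can try to craft false positives, and a learning model gives it new ways to do so [24]. For CBFs, Naor and Yogev [21] settled what protection costs. One-way functions are necessary for any non-trivial secure filter, and they suffice to secure any filter by adding one secret key.

Almashaqbeh, Bishop and Tirmazi [2] defined adaptive security for LBFs and gave two constructions from one-way functions. In both, the model routes each query to one of two keyed backup filters, and every key is stored in a backup. This helps on benign traffic. However, once an adversary can steer queries to either backup, both backups need rate $\varepsilon$, and the model saves nothing.

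This leaves two questions. Can an LBF keep its memory advantage when every query is adversarial? If it can, are one-way functions still the right assumption?

### 1.1 Contributions

We answer both questions for keys with linear structure. The learning model is a public embedding $L$ into $\mathbb F_2^d$, given as an oracle and not charged to memory. The adversary chooses the keys and their embeddings, while non-keys have independent uniform embeddings. The filter is static, and its deterministic query algorithm evaluates $L$ only at the queried element. Throughout, $\varepsilon\le 1/2$ is constant, $r=\log(1/\varepsilon)$, and $\lambda$ is the security parameter.

**An equivalence with LPN.** Our main result is Theorem 5. For $n=\omega(\lambda)$ and $d\ge n$, the following are equivalent:

- LPN is hard at some constant noise rate.
- For some constant $\rho>0$, a secure filter saves a constant fraction of $nr$ bits on all inputs of rank at most $\rho n$.

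Under LPN, the fraction saved tends to 1 as $\rho\to0$. The construction meets the strongest notion of [2], bet-or-pass security, with its representation visible. The converse needs only always-bet security and assumes nothing about the filter's architecture.

**A black-box separation.** Against unbounded adversaries with $t$ queries, we determine the optimal memory up to a constant factor, even for filters with a free oracle (Theorem 3). At rank $\rho n$, polynomially many queries force $(1-o(1))nr$ bits.

The table gives the memory needed for all inputs of rank at most $m$. It assumes $\lambda\le m\le n$, $d\ge m+\lambda$ and $d^9\le t\le 2^{o(\lambda)}$.

| Adversary | Resource of the filter | Memory |
|---|---|---|
| One random guess | Any | At least $(1-o(1))mr$ |
| Unbounded, $t$ queries, always-bet | Any independent oracle | $\Theta(\min\{nr,\ m\log t\})$ |
| Efficient, bet-or-pass | LPN with constant noise | $O(m\log\frac{n}{\varepsilon m})$ |
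| Efficient, bet-or-pass | LPN with noise $\lambda^{-\Omega(1)}$ | $O(mr)$ |

**Removing the embedding oracle.** Random non-key embeddings are an idealization. Theorem 6 gives explicit families of sets for which the equivalence and the separation hold in the ordinary games, in the random oracle model. There the query algorithm is an arbitrary deterministic algorithm, and any trained model counts as memory. These families are designed for the proof, and we make no claim about natural datasets.

**Technique.** The main step is Lemma 2. A filter that saves memory on random low-rank inputs must accept too large a fraction of some subspace of small codimension. An unbounded adversary finds this subspace by sampling. An efficient one finds it with an LPN solver.

### 1.2 Related Work

**Security of Bloom filters.** Naor and Oved [20] introduced bet-or-pass security. Clayton et al. [8] and Filić et al. [11] treat insertions and exposed representations. The computationally secure filters in these works and in [2, 21] use generic symmetric primitives. The attack of [21] learns the filter's whole state, so a pseudorandom function (PRF) defeats it. Our attack learns only a subspace whose existence is forced by the memory bound.

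**Memory of learned filters.** Bercea, Houen and Pagh [3] bound the memory for independently drawn keys and a known query distribution. Guo and Li [14] give a rate-distortion theorem for membership testing. These bounds concern non-adaptive queries.

**Structured assumptions.** Lattice assumptions have been used for sketches whose randomness is public [1, 5]. Here the filter may keep a secret key, and we prove that the assumption is necessary as well as sufficient. The connection between LPN and learning hidden subspaces is known; see Chen, De and Vijayaraghavan [7].

**Borrowed tools.** Our test is the noisy parity check of Hopper and Blum [15], and our backup is the linear-algebraic filter of [9]. Lemma 1 is a standard Banach algebra argument, with an entropic analogue in [13]. Lemma 2 uses the conditioning step of correlation rounding [22], and its conclusion resembles the "zoom" structures of Grassmann expansion [18]. Lemma 4 is the reduction of Feldman, Gopalan, Khot and Ponnuswami [10], reproved in the form we need.

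### 1.3 Future Directions

**Real embeddings.** Our results concern exact rank over $\mathbb F_2$. It is open whether lattice problems play the same role for keys near a real subspace.

**Unsteady filters.** Our lower bounds do not cover query algorithms that use fresh randomness or change the state.

**Noise rates.** The two directions of the equivalence use different constants. We do not know the exact tradeoff between rank, memory and noise.

## 2 Preliminaries

**Notation.** Logarithms and entropies are in base 2. The parameters $n,d\ge\lambda$ are polynomially bounded and efficiently computable functions of $\lambda$. Efficient adversaries are polynomial-size circuits.

For $\xi,y\in\mathbb F_2^d$, let $\chi_\xi(y)=(-1)^{\langle \xi,y\rangle}$ and $\hat f(\xi)=\mathbb E_y[f(y)\chi_\xi(y)]$. We write $u_V$ for the uniform distribution on a subspace $V$, and $\mu(f)$ for the mean of $f$ under $\mu$. For every subspace $\Xi$,
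$$u_{\Xi^\perp}(f)=\sum_{\xi\in\Xi}\hat f(\xi).$$
For signed measures, $*$ is convolution and $\|\cdot\|$ is the $\ell_1$ norm, so $\|\mu*\nu\|\le\|\mu\|\|\nu\|$.

**Learning Parity with Noise.** An LPN sample with secret $z\in\mathbb F_2^\ell$ and noise rate $\eta<1/2$ is a pair $(a,\langle z,a\rangle+e)$, where $a$ is uniform and $e$ is Bernoulli$(\eta)$. The assumption $\mathrm{LPN}_\eta$ states that, for uniform $z$, any polynomial number of samples is computationally indistinguishable from uniform. Adding noise preserves hardness, so we take noise rates to be efficiently computable dyadic rationals. We use two known facts.

1. $\mathrm{LPN}_\eta$ implies pseudorandom generators, and hence PRFs [4, 12].
2. Suppose $\mathrm{LPN}_\eta$ fails for a constant $\eta$. Then, for infinitely many $\ell$, a circuit of size $\mathrm{poly}(\ell)$ recovers a uniform $z$ from $\mathrm{poly}(\ell)$ samples of noise rate $\eta$ with probability $1/\mathrm{poly}(\ell)$ [4; 16, Lemma 1].

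## 3 Definitions and Adversarial Models

### 3.1 Filters with an Embedding

An *input* is a set $S\subseteq\{0,1\}^\lambda$ of $n$ keys, with an embedding $L(x)\in\mathbb F_2^d$ for each key. Its *rank* is the dimension of the span of $L(S)$.

**Definition 1.** A filter is a pair $(\mathbf B_1,\mathbf B_2)$. The randomized algorithm $\mathbf B_1$ maps an input to a state $(sk,M)$, consisting of a secret key and a representation. The deterministic algorithm $\mathbf B_2(sk,M,x,L(x))$ outputs a bit, which is always 1 for $x\in S$. The *memory* is the length of the whole state.

Any training is part of $\mathbf B_1$, and anything trained on top of $L$ is part of the state.

### 3.2 Adaptive Security

Both of our games begin as follows, for an adversary $(\mathcal A_1,\mathcal A_2)$ whose parts share state.

1. $\mathcal A_1$ chooses an input.
2. The challenger extends $L$ by independent uniform values outside $S$ and runs $\mathbf B_1$.
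3. $\mathcal A_2$ makes adaptive calls to $L$ and to the filter $x\mapsto\mathbf B_2(sk,M,x,L(x))$.

A *fresh false positive* is an accepted element outside $S$ that was not queried to the filter. It may have been queried to $L$.

**Always-bet.** In `ABGame`, $\mathcal A_2$ outputs $x^*$ and wins if it is a fresh false positive.

**Bet-or-pass.** In `BPGame`, $\mathcal A_2$ also receives $M$. It may pass, for profit 0, or bet on some $x^*$. A bet earns $1/\varepsilon$ if $x^*$ is a fresh false positive, and $-1/(1-\varepsilon)$ otherwise.

**Definition 2.** A filter is *AB-secure* if every efficient adversary wins `ABGame` with probability at most $\varepsilon+\mathrm{negl}(\lambda)$. It is *BP-secure* if every efficient adversary has expected profit at most $\mathrm{negl}(\lambda)$ in `BPGame`.

An adversary that always bets and wins with probability $p$ has expected profit $(p-\varepsilon)/(\varepsilon(1-\varepsilon))$. Hence BP-security implies AB-security. The fully adaptive notion of [2] lies between the two. We omit the construction oracles of [2], since an adversary can run an efficient $\mathbf B_1$ itself with fresh keys.

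### 3.3 Ideal Filters

**Definition 3.** In an *ideal filter*, $\mathbf B_1$ and $\mathbf B_2$ may be inefficient. They share an oracle $O$ that is drawn independently of the input and of $L$, and is not charged to memory. The filter is *$t$-secure* if no adversary of any size, making at most $t$ calls to $L$ and to the filter, wins `ABGame` with probability above $\varepsilon+o(1)$.

## 4 Our Construction

Keys of rank $m$ satisfy many parity checks that take about $m$ bits each to store. An adversary can learn a few exact checks from the filter's answers, so we add pseudorandom noise to them. The noise makes a few keys fail, and those keys go to a backup.

**Construction 1: LPN-LBF.** Fix a noise rate $\eta=\eta(\lambda)$. Let $m$ be the larger of $\lambda$ and the rank of the input. Choose parameters $c,\tau,\delta$, depending on $m$, with
$$\Pr[\mathrm{Bin}(c,\tfrac12)\le\tau c]\le\varepsilon/2,\qquad \Pr[\mathrm{Bin}(c,\eta)>\tau c]\le\delta. \tag{1}$$
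Put $q=\lceil r\rceil+1$ and $k=\lceil2\delta n\rceil+2\lambda$. Write $\bar L(x)$ for the first $m+\lambda$ coordinates of $L(x)$. The algorithm $\mathbf B_1$ proceeds as follows.

1. Deterministically compute $P\in\mathbb F_2^{\lambda\times(m+\lambda)}$ of rank $\lambda$ with $P\bar L(x)=0$ for all $x\in S$.
2. Sample a uniform $T\in\mathbb F_2^{c\times\lambda}$ and set $K=TP$.
3. Sample a PRF key $sk$. Use it to derive a pad of the same size as $K$. For each $x$, also derive $e(x)\in\mathbb F_2^c$ with Bernoulli$(\eta)$ entries, and uniform $h(x)\in\mathbb F_2^k$ and $g(x)\in\mathbb F_2^q$.
4. Say that $x$ *passes* if its *score* $K\bar L(x)+e(x)$ has Hamming weight at most $\tau c$. Let $S_B$ be the set of keys that do not pass.
5. Find $W\in\mathbb F_2^{q\times k}$ with $Wh(x)=g(x)$ for all $x\in S_B$. Output $sk$ and $M=(m,\ K+\mathrm{pad},\ W)$. If no such $W$ exists, output a failure flag.

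The algorithm $\mathbf B_2$ accepts $x$ if $x$ passes, if $Wh(x)=g(x)$, or if the flag is set. Thus every key is accepted. When $m+\lambda>d$, we use the backup alone: no element passes, and $\delta=1$.

**Memory analysis.** The state has $c(m+\lambda)+kq+O(\lambda)=O(cm+\delta nr+\lambda r)$ bits.

**Theorem 1.** Let $m+\lambda\le d$. The parameters can be chosen so that LPN-LBF uses:

1. $O(m\log\frac n{\varepsilon m})$ bits, if $\eta<1/2$ is constant;
2. $O(mr)$ bits, if $\eta\le\lambda^{-\alpha}$ for a constant $\alpha>0$.

*Proof.* For the first part, take
$$\tau=\frac{1+2\eta}{4},\qquad \delta=\frac{\varepsilon m}{2n},\qquad c=\left\lceil \frac{8\ln(1/\delta)}{(1-2\eta)^{2}}\right\rceil.$$
By Hoeffding's inequality, both probabilities in (1) are at most $e^{-c(1-2\eta)^2/8}\le\delta\le\varepsilon/2$. Since $\delta n\le m\le n$, the bound follows.

For the second part, take
$$\tau=\frac14,\qquad\delta=\frac1n,\qquad c=\lceil8\ln(2/\varepsilon)\rceil+\left\lceil \frac{8\log n}{\alpha\log\lambda}\right\rceil=O(r).$$
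The first probability is at most $e^{-c/8}\le\varepsilon/2$. For large $\lambda$, the second is at most $2^c\eta^{c/4}\le\lambda^{-\alpha c/8}\le1/n$. ∎

## 5 Security and Memory Analysis

We first prove that LPN-LBF is secure. We then show that every small filter accepts much of some large subspace, and turn this into two attacks.

### 5.1 Bet-or-Pass Adversary

**Theorem 2.** If $\mathrm{LPN}_\eta$ holds, then LPN-LBF is BP-secure.

*Proof.* Profits are bounded, so indistinguishable experiments have negligibly different expected profits.

*Hybrid 1.* Replace the PRF by a random function. The score of a key is $e(x)$, so keys enter $S_B$ independently, each with probability at most $\delta$. Markov's inequality applied to $2^{|S_B|}$ gives
$$\Pr[|S_B|>2\delta n+\lambda]\le e^{\delta n}2^{-2\delta n-\lambda}\le2^{-\lambda}.$$
Outside this event $|S_B|\le k-\lambda$, so the vectors $h(x)$ for $x\in S_B$ are linearly independent except with probability $2^{-\lambda}$. Hence the flag is set with negligible probability.

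The matrix $K+\mathrm{pad}$ is uniform, and $W$ depends only on the values of $e,h,g$ on $S$. The experiment therefore depends on $T$ only through the scores $T(P\bar L(x))+e(x)$ of non-keys.

*Hybrid 2.* Replace the scores of non-keys by independent uniform vectors. By a hybrid over the rows of $T$, $\mathrm{LPN}_\eta$ implies that polynomially many pairs $(a,Ta+e)$ are indistinguishable from uniform pairs.

Given such pairs, a reduction simulates the game without knowing $T$. When a non-key $x$ is first touched, it takes a new pair $(a,b)$. It draws $L(x)$ uniformly subject to $P\bar L(x)=a$ and uses $b$ as the score. Since $P$ has full rank, $L(x)$ is uniform. LPN pairs give Hybrid 1, and uniform pairs give Hybrid 2.

In Hybrid 2, consider a non-key $x^*$ that was not queried to the filter. Its score and $g(x^*)$ are uniform and independent of the adversary's view. Unless the flag is set, it is accepted with probability at most $\varepsilon/2+2^{-q}\le\varepsilon$. So no bet has positive expected profit. ∎

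### 5.2 Small Filters Are Dense on a Subspace

We use an abstract setting that also serves in Section 6. A *rank-$m$ experiment* consists of the following.

- A random variable $\omega$ and, for each $y\in\mathbb F_2^d$, a distribution $R_\omega(y)$ on a finite set of *records*.
- A uniform matrix $G\in\mathbb F_2^{d\times m}$, independent of $\omega$.
- Records $X_1,\dots,X_n$, independent given $(\omega,G)$. Each is drawn from $R_\omega(Gw)$ for a fresh uniform $w\in\mathbb F_2^m$.
- A state $Z$, arbitrarily correlated with the above, and a set $F=F(\omega,Z)$ of records that always contains $X_1,\dots,X_n$.

Define the following functions of $(\omega,Z)$:
$$f(y)=\Pr_{X\sim R_\omega(y)}[X\in F],\qquad D_C=\max_{\operatorname{codim}V\le C}u_V(f).$$

**Lemma 1.** Let $\mu$ be a distribution on $\mathbb F_2^d$ with $\kappa=\|\mu*\mu-\mu\|\le1/100$. Then $\|\mu-u_V\|\le4\kappa$ for some subspace $V$.

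*Proof.* Let $\delta_0$ be the point mass at 0. Put $a=2\mu-\delta_0$ and $b=4(\mu*\mu-\mu)$, so that $\|a\|\le3$ and $a*a=\delta_0+b$. The series
$$v=\sum_{j\ge0}\binom{-1/2}{j}b^{*j}$$
converges and satisfies $v*v*(\delta_0+b)=\delta_0$. Its coefficients for $j\ge1$ are at most $1/2$ in absolute value, so $\|v-\delta_0\|\le2\kappa/(1-4\kappa)$.

Set $\nu=(\delta_0+a*v)/2$. Then $\nu*\nu=\nu$ and $\|\nu-\mu\|\le\frac32\|v-\delta_0\|\le4\kappa$. Hence each $\nu(\chi_\xi)$ is 0 or 1, and is within $0.04$ of $\mu(\chi_\xi)$.

Let $\Xi=\{\xi:\nu(\chi_\xi)=1\}$, which contains 0. For $\xi,\xi'\in\Xi$, the pointwise inequality $\chi_{\xi+\xi'}\ge\chi_\xi+\chi_{\xi'}-1$ gives $\mu(\chi_{\xi+\xi'})\ge0.92$. So $\xi+\xi'\in\Xi$. Thus $\Xi$ is a subspace, and $\nu=u_{\Xi^\perp}$ by Fourier inversion. ∎

**Lemma 2.** Consider a rank-$m$ experiment with $m\ge2$, in which $Z$ takes at most $2^s$ values for some $s\ge1$. Let $C\ge1$ be an integer and $\gamma\ge0$. If $\mathbb E D_C\le\varepsilon+\gamma$, then
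$$s\ \ge\ \Big(1-\frac{400}{\varepsilon}\Big(\gamma+\frac{\sqrt s}{m}\Big)\Big)\min\Big\{nr,\ \frac{mC}6\Big\}.$$

*Proof.* Put $\Sigma=(\omega,Z)$ and $\sigma=\sqrt s/m$.

*Step 1: split the memory.* Let $\Delta=I(G;Z\mid\omega)=md-H(G\mid\Sigma)$ and $p=\mathbb E_wf(Gw)$. Given $(\omega,G)$, the law of $X_i$ gives mass $p$ to the set $F$. After further conditioning on $Z$, it is supported on $F$. Therefore $I(X_i;Z\mid\omega,G)\ge\mathbb E\log(1/p)$. The chain rule and the conditional independence of the $X_i$ give
$$s\ \ge\ I(G,X_1,\dots,X_n;Z\mid\omega)\ \ge\ \Delta+n\,\mathbb E\log(1/p). \tag{2}$$

*Step 2: make two columns nearly independent.* Let $Y=GU$, where $U$ is an independent uniform invertible $m\times m$ matrix. Let $Y_1,\dots,Y_m$ be the columns of $Y$. We have $p=\mathbb E_wf(Yw)$ and $H(Y\mid\Sigma)\ge H(Y\mid\Sigma,U)=H(G\mid\Sigma)$. Given $\Sigma$, the law of $Y$ is invariant under right multiplication by invertible matrices.

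For $0\le j<m$, put $\Delta_j=d-H(Y_{j+1}\mid\Sigma,Y_{\le j})\ge0$. These numbers sum to at most $\Delta$. By invariance,
$$\Delta_{j+1}-\Delta_j=I(Y_{j+1};Y_{j+2}\mid\Sigma,Y_{\le j})\ge0.$$
For $J=\lfloor m/2\rfloor$, monotonicity gives $\Delta_J\le2\Delta/m$. Since $J\ge m/3$, we can fix $j<J$ with
$$\Delta_j\le 2\Delta/m,\qquad \Delta_{j+1}-\Delta_j\le6\Delta/m^2. \tag{3}$$

Let $\Gamma=(\Sigma,Y_{\le j})$, and let $\mu$ be the law of $Y_{j+1}$ given $\Gamma$. Suppose $w$ lies outside the span of the unit vectors $e_1,\dots,e_j$. Some invertible matrix fixes these vectors and sends $e_{j+1}$ to $w$, so $Yw$ also has law $\mu$ given $\Gamma$. It follows that
$$\mathbb E[p\mid\Gamma]\le\mu(f)+2^{-m/2}\le\mu(f)+2\sigma. \tag{4}$$
It also follows that $Y_{j+1}$, $Y_{j+2}$ and $Y_{j+1}+Y_{j+2}$ all have conditional law $\mu$. Hence $\kappa=\|\mu*\mu-\mu\|$ is at most the $\ell_1$ distance between the conditional law of $(Y_{j+1},Y_{j+2})$ and $\mu\otimes\mu$. Pinsker's inequality, Jensen's inequality and (3) give
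$$\mathbb E\kappa\le\sqrt{12\ln2\cdot\Delta/m^2}\le3\sigma. \tag{5}$$

*Step 3: classify $\mu$.* By (5), $\Pr[\kappa>1/100]\le300\sigma$. When $\kappa\le1/100$, Lemma 1 provides a subspace $V$. Let $\pi$ be the probability that $\kappa\le1/100$ and $\operatorname{codim}V>C$.

In that event $\mu(V)\ge0.98$, so
$$d-H(\mu)\ \ge\ \mu(V)\operatorname{codim}V-1\ \ge\ 0.98(C+1)-1\ \ge\ 0.9C.$$
The mean of $d-H(\mu)$ is $\Delta_j$, so (3) yields
$$\Delta\ge0.45\,mC\pi. \tag{6}$$

Let $\mathcal G$ be the event that $\kappa\le1/100$ and $\operatorname{codim}V\le C$. It is determined by $\Gamma$, and on it $\mu(f)\le D_C+2\kappa$. By (4) and (5),
$$\Pr[\mathcal G]\ge1-\pi-300\sigma,\qquad \mathbb E[p\,1_{\mathcal G}]\le\varepsilon+\gamma+8\sigma.$$

*Step 4: combine.* The tangent to $\log(1/p)$ at $\varepsilon$ gives
$$\log(1/p)\ge r+\log e-(p/\varepsilon)\log e.$$
Use this on $\mathcal G$, and use $\log(1/p)\ge0$ elsewhere. Since $r\ge1$, we have $r+\log e\le2.5r$, and so
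$$\mathbb E\log\frac1p\ \ge\ r-2.5r(\pi+300\sigma)-\frac{\log e}{\varepsilon}(\gamma+8\sigma)\ \ge\ r\Big(1-2.5\pi-\frac{400(\gamma+\sigma)}\varepsilon\Big).$$
Inequality (2) remains true with $n$ replaced by $n'=\min\{n,mC/(6r)\}$. By (6), $2.5\,n'r\pi\le\Delta$. Therefore $s\ge n'r\,(1-400(\gamma+\sigma)/\varepsilon)$. ∎

A *sample* is a pair $(y,X)$ with $y$ uniform and $X\sim R_\omega(y)$. To *test* a sample is to learn whether $X\in F$.

**Lemma 3.** Fix $(\omega,Z)$ and $\gamma>0$. Suppose we are given a list $\Lambda$ containing every $\xi\ne0$ with $|\hat f(\xi)|\ge\gamma2^{-C}$. There is an algorithm that tests $N_1=\lceil4^C(dC+\lambda)/\gamma^2\rceil$ independent samples and reads $N_2=\lambda2^C$ more. It outputs an untested record that lies in $F$ with probability at least $D_C-3\gamma-2^{1-\lambda}$. Its time is polynomial in $N_1$ and $|\Lambda|^C$.

*Proof.* The candidates are the subspaces defined by at most $C$ equations from $\Lambda$. Let $\Xi^\perp$ attain $D_C$, and let $\Xi'$ be the span of $\Xi\cap\Lambda$. Then $\Xi'^\perp$ is a candidate, and
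$$u_{\Xi'^\perp}(f)\ge D_C-\sum_{\xi\in\Xi\setminus\Xi'}|\hat f(\xi)|\ge D_C-\gamma.$$

For each candidate $V$, estimate $u_V(f)$ by the average of $2^{\operatorname{codim}V}1[y\in V,\ X\in F]$ over the tested samples. There are at most $2^{dC}$ candidates. By Hoeffding's inequality, all estimates are within $\gamma$ except with probability $2^{-\lambda}$.

Choose the candidate $V$ with the largest estimate, and output the first untested sample with $y\in V$. One exists except with probability $e^{-\lambda}$. When the estimates are accurate, it lies in $F$ with probability $u_V(f)\ge D_C-3\gamma$. ∎

**The hard input.** In both attacks below, $\mathcal A_1$ chooses a uniform set $S$ and a uniform $G$. It gives each key the embedding $Gw$ for a fresh uniform $w$. Then $\mathcal A_2$ obtains each sample by choosing a uniform $x$ and calling $L$.

This corresponds to the following rank-$m$ experiment. The variable $\omega$ is the oracle $O$, if there is one. A record from $R_\omega(y)$ is $(x,y)$ with $x$ uniform. The state $Z$ is the filter's state, and $F$ is the set of accepted records. If two keys receive the same $x$, set $Z=\bot$ and let $F$ contain all records. For a filter of at most $s$ bits, $Z$ takes at most $2^{s+1}$ values.

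With $Q$ samples, the game and the experiment agree unless two of the $n+Q$ strings $x$ coincide. This has probability at most $(n+Q)^22^{-\lambda}$. Otherwise, any untested record in $F$ is a fresh false positive.

### 5.3 Computationally Unbounded Adversary

**Theorem 3.** Let $\lambda\le m\le n$ and $d^9\le t\le2^{o(\lambda)}$. If a $t$-secure ideal filter uses at most $s$ bits on every input of rank at most $m$, then
$$s\ge(1-o(1))\min\Big\{nr,\ \frac{m\log t}{24}\Big\}.$$

*Proof.* Run Lemma 3 on the hard input with $\Lambda=\mathbb F_2^d$, $\gamma=1/\lambda$ and $C=\lfloor(\log t)/4\rfloor$. For large $\lambda$ we have $C\le\lambda\le d$, so the number of calls is $2N_1+N_2\le6\sqrt t\,d^4\le t$. Security therefore implies $\mathbb ED_C\le\varepsilon+o(1)$.

If $s+1\ge mC/6$, we are done. Otherwise $\sqrt{s+1}/m\le\sqrt{C/m}=o(1)$, and Lemma 2 gives the claim. ∎

**Tightness.** The backup alone, with a random function, uses $O(nr)$ bits. Alternatively, for $d\ge m+\lambda$, store $K$ with $c=\lceil\log(2(t+1)/\varepsilon)\rceil$ rows and accept exactly when $K\bar L(x)=0$. The game touches at most $t+1$ non-keys, and each is accepted with probability at most $2^{-c}+2^{-\lambda}$. This filter is $t$-secure and uses $O(m\log t)$ bits.

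**A single guess.** Give $m$ random keys uniform embeddings and give the other keys embedding 0. Let $p$ be the acceptance probability of a uniform record, so that security against one random guess gives $\mathbb Ep\le\varepsilon+o(1)$. The argument for (2) gives $s+1\ge m\,\mathbb E\log(1/p)\ge(1-o(1))mr$. Thus the second part of Theorem 1 is optimal up to a constant factor.

**Black-box constructions.** In a fully black-box construction [23], the filter uses a one-way function as an oracle, and a reduction inverts that function given any successful adversary. Take the function to be random, and suppose the filter saves a constant fraction at rank $\rho n$. The attack of Theorem 3 with $t=d^9$ does not depend on the function, and it breaks the filter for a set of functions of positive measure. The reduction would then invert a random function with polynomially many queries, which is impossible.

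### 5.4 Efficient Always-Bet Adversary

For constant $C$, the only inefficient part of the attack is finding a short list $\Lambda$. An LPN solver provides one.

**Lemma 4 (after [10]).** Let $\beta\in(0,1)$. Suppose a circuit recovers a uniform secret in $\mathbb F_2^\ell$ with probability $\theta$ from $Q$ LPN samples of noise rate $(1-\beta)/2$. Suppose also that $\ell\ge d$ and $\ell\ge k:=\lceil2\log(8Q/\theta)\rceil$.

Consider independent pairs $(y,b)$ with $y$ uniform in $\mathbb F_2^d$ and $\mathbb E[(-1)^b\mid y]=g(y)$, for an arbitrary $g$. From such pairs one can compute a list that contains every $\xi$ with $|\hat g(\xi)|\ge\beta$, except with probability $2^{-\lambda}$. The cost is polynomial in the circuit size, $\ell$, $Q$, $1/\theta$, $1/\beta$ and $\lambda$.

*Proof.* Padding $y$ with uniform bits lets us assume $d=\ell$. In one trial, choose uniform $v\in\mathbb F_2^\ell$ and $A\in\mathbb F_2^{k\times\ell}$, and a uniform multiple $\phi$ of $2^{-k}$ in $[-1,1]$. Transform each of $Q$ pairs as follows.

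1. Add $\langle v,y\rangle$ to $b$.
2. Add $A^{\mathsf T}w$ to $y$, for a fresh uniform $w\in\mathbb F_2^k$.
3. Flip $b$ with probability $(1-\phi)/2$.

Run the circuit on these pairs, add $v$ to its output, and put the result on the list. Given $(v,A,\phi)$, the new pairs are independent, with uniform $y$ and conditional mean $\phi g'(y)$, where
$$g'=\sum_{u:\,Au=0}\hat g(u+v)\chi_u.$$

Fix $\xi$ with $|\hat g(\xi)|\ge\beta$, and let $z=\xi+v$, which is uniform. Given any $z\ne0$, with probability at least $2^{-2k-2}$ we have both $Az=0$ and $|\phi\hat g(\xi)-\beta|\le2^{-k}$. Condition on this event. Each $u\notin\{0,z\}$ still satisfies $Au=0$ with probability $2^{-k}$, so Parseval's identity gives
$$\mathbb E_A\mathbb E_y\big(g'(y)-\hat g(\xi)\chi_z(y)\big)^2\le2^{-k}+\hat g(v)^2.$$
Also $\mathbb E_v\hat g(v)^2\le2^{-\ell}\le2^{-k}$.

The statistical distance between a new pair and an LPN sample with secret $z$ is $\frac12\mathbb E_y|\phi g'(y)-\beta\chi_z(y)|$. By the bounds above and Jensen's inequality, its average over $z$ and $A$ is at most $2^{1-k/2}$. For $Q$ pairs, the average distance is at most $\theta/4$. The case $z=0$ has probability $2^{-\ell}\le\theta/4$.

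Hence a trial lists $\xi$ with probability at least $2^{-2k-3}\theta$. There are at most $\beta^{-2}$ such $\xi$, so $\lceil2^{2k+3}\theta^{-1}(\lambda+2\log(1/\beta))\rceil$ trials suffice. ∎

**Theorem 4.** For all constants $\rho,\zeta\in(0,1)$, there is a constant $\eta=\eta(\varepsilon,\rho,\zeta)<1/2$ with the following property. If an AB-secure filter uses at most $(1-\zeta)nr$ bits on every input of rank at most $\rho n$, for all large $\lambda$, then $\mathrm{LPN}_\eta$ holds.

*Proof.* Put $m=\lfloor\rho n\rfloor$, $C=\lceil12r/\rho\rceil$ and $\gamma=\zeta\varepsilon/4000$. For large $\lambda$ we have $mC/6\ge nr$, and $\sqrt{nr}/m=o(1)$. If $\mathbb ED_C\le\varepsilon+5\gamma$ on the hard input, Lemma 2 forces memory at least $(1-\zeta/2-o(1))nr$. Hence, for all large $\lambda$,
$$\mathbb ED_C>\varepsilon+5\gamma. \tag{7}$$

Let $\beta$ be the largest power of two not exceeding $\gamma2^{-C}$, and let $\eta=(1-\beta)/2$. Suppose $\mathrm{LPN}_\eta$ fails. By Section 2, there are solvers for infinitely many dimensions $\ell$, with size, $Q$ and $1/\theta$ polynomial in $\ell$. For each such $\ell$, take the largest $\lambda$ with $d(\lambda)\le\ell$. Then $\ell<d(\lambda+1)$ is polynomial in $\lambda$, and infinitely many $\lambda$ arise.

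The adversary tests samples and sets $b=1[X\in F]$. Then $g=1-2f$, so $|\hat g(\xi)|=2|\hat f(\xi)|$ for $\xi\ne0$. Lemma 4 gives a polynomial-size list that meets the hypothesis of Lemma 3, except with probability $2^{-\lambda}$. The adversary then runs Lemma 3 on new samples, which is efficient because $C$ is constant. By (7), it wins with probability at least $\varepsilon+2\gamma-\mathrm{negl}(\lambda)$ for infinitely many $\lambda$. This contradicts AB-security. ∎

This attack never sees $M$, and all its filter queries are uniformly random. Only the final guess is chosen.

### 5.5 The Equivalence

**Theorem 5.** Fix a constant $\varepsilon\in(0,1/2]$, and let $n=\omega(\lambda)$ and $d\ge n$. In the model of Section 3, the following are equivalent. The memory bounds are for all large $\lambda$.

1. $\mathrm{LPN}_\eta$ holds for some constant $\eta<1/2$.
2. For every $\zeta\in(0,1)$, there are $\rho\in(0,1)$ and a polynomial-time BP-secure filter that uses at most $\zeta nr$ bits on every input of rank at most $\rho n$.
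3. For some $\rho,\zeta\in(0,1)$, there is an AB-secure filter that uses at most $(1-\zeta)nr$ bits on every input of rank at most $\rho n$.

*Proof.* Assume the first statement, and let $\rho\le1/2$. For large $\lambda$ we have $\lambda\le\rho n$ and $\rho n+\lambda\le d$. By Theorems 1 and 2, LPN-LBF is BP-secure and uses $O(\rho n\log\frac1{\varepsilon\rho})$ bits on these inputs. The implied constant does not depend on $\rho$, so a small $\rho$ gives the second statement. The second implies the third because BP-security implies AB-security. The third implies the first by Theorem 4. ∎

## 6 Use Case: Committed Logs

We now remove $L$. In the *ordinary games*, the adversary chooses a set of polynomial-length strings, and $\mathbf B_2$ receives only the state and the queried string. The games are otherwise unchanged. All parties have access to random oracles $H_0$, with values in $\{0,1\}^\lambda$, and $H_1$, with values in $\mathbb F_2^d$.

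**The sets.** A *log* $\Omega$ with $N\ge n$ entries consists of:

- vectors $Y=(y^1,\dots,y^n)$ in $\mathbb F_2^d$;
- distinct *key positions* $i_1,\dots,i_n\in[N]$;
- strings $u_i,v_i\in\{0,1\}^{d+4\lambda}$ for $i\in[N]$.

Set $y_{i_j}=y^j$ at the key positions, and $y_i=H_1(Y,i,u_i)$ elsewhere. Let $c_i=H_0(i,y_i,v_i)$ and $\mathbf c=(c_1,\dots,c_N)$. The $i$th record is $x_i=(\mathbf c,i,y_i,v_i)$. Logs and records are encoded with different tags. Define
$$S(\Omega)=\{\Omega,\ x_{i_1},\dots,x_{i_n}\}.$$
Let $\mathcal S_{N,m}$ be the family of these sets for which $Y$ has rank at most $m$.

**Theorem 6.** Fix a constant $\varepsilon\in(0,1/2]$, and let $n=\omega(\lambda)$ and $d\ge n$. The following hold in the ordinary games, in the random oracle model.

1. Suppose $\mathrm{LPN}_\eta$ holds for a constant $\eta<1/2$. For every polynomial $N\ge n$, some polynomial-time filter is BP-secure for all sets of size $n+1$ and uses $O(m\log\frac n{\varepsilon m})$ bits on $\mathcal S_{N,m}$, whenever $\lambda\le m\le n/2$.
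2. Fix $\rho,\zeta\in(0,1)$. Suppose that for every polynomial $N\ge n$, some AB-secure filter uses at most $(1-\zeta)nr$ bits on $\mathcal S_{N,\rho n}$. Then $\mathrm{LPN}_\eta$ holds for the constant $\eta$ of Theorem 4.
3. Fix $\rho,\zeta\in(0,1)$. For some polynomial $N$, no filter with that memory bound is AB-secure against unbounded adversaries making polynomially many queries.

*Proof.* *Part 1.* If $S$ is not of the form $S(\Omega)$, use the backup alone. Otherwise store $H_0(\Omega)$, $H_0(\mathbf c)$, and an LPN-LBF for the $n$ key records, with $y_i$ as the embedding of $x_i$.

On a query $x$, accept if $H_0(x)=H_0(\Omega)$. Otherwise, reject unless $x=(\mathbf c',i,y,v)$ with $H_0(\mathbf c')=H_0(\mathbf c)$ and $H_0(i,y,v)=c'_i$. Pass such an $x$ to LPN-LBF with embedding $y$. All keys are accepted, and the two hashes add $2\lambda$ bits to the bound of Theorem 1.

The game finds a collision in $H_0$ with negligible probability. Without a collision, the only non-keys that can be accepted are the records $x_i$ at non-key positions. Their embeddings are values of $H_1$ at distinct inputs that begin with $Y$.

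The proof of Theorem 2 now applies with one change to the reduction. On each new call $H_1(Y',i,u)$, it computes the matrix $P$ belonging to $Y'$ and takes a new pair $(a,b)$. It answers with a uniform vector whose truncation $P$ maps to $a$. If $Y'$ would lead to the backup alone, it answers uniformly. If the call later defines a non-key of the submitted log, then $b$ is used as that record's score. The pairs are drawn for the largest possible $c$ and truncated as needed. The matrix $T$ is independent of the adversary's choice of log, so LPN pairs again give Hybrid 1 and uniform pairs give Hybrid 2.

*Parts 2 and 3.* Take $m,C,\gamma,\eta$ as in Theorem 4, and let $s=\lfloor(1-\zeta)nr\rfloor$. For Part 2, suppose $\mathrm{LPN}_\eta$ fails and use the attack from that proof. For Part 3, use Lemma 3 with $\Lambda=\mathbb F_2^d$. In both cases the attack needs a polynomial number $Q$ of samples, and $Q$ does not depend on $N$. Choose a polynomial $N\ge\lambda(Q+n+s+1)^2$.

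The adversary builds a log with $y^j=Gw_j$, independent uniform key positions, and uniform $u_i,v_i$. Key positions repeat with probability at most $1/\lambda$, in which case it gives up. Its samples are the records at a uniformly random sequence $\mathcal I$ of $Q$ distinct non-key positions.

We first obtain a rank-$m$ experiment. Consider the maps $u\mapsto H_1(Y,i,u)$ and $v\mapsto H_0(i,y,v)$. They have $2^{\mathrm{poly}(\lambda)}$ fibers in total, each of expected size at least $2^{4\lambda}$. By Chernoff's bound, all fibers have size within a factor $1\pm2^{-\lambda}$ of their expectation, except with negligible probability. Condition on this event.

At a cost of $2N2^{-\lambda}$ in statistical distance, we may reverse the order of sampling. Draw $\mathbf c$ and the non-key vectors $y_i$ uniformly, and then draw $u_i,v_i$ uniformly subject to the defining equations. Let $\omega=(H_0,H_1,\mathbf c)$. Let $R_\omega(y)$ output $(\mathbf c,i,y,v)$, with $i$ uniform in $[N]$ and $v$ uniform subject to $H_0(i,y,v)=c_i$. Repeated key positions are handled by $Z=\bot$, as before. This is a rank-$m$ experiment, so Lemma 2 gives (7).

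The filter has seen the whole log, so we must also show that the samples are nearly independent of its state. Let $\Phi$ consist of $\omega$, $G$ and the key records. Given $\Phi$, the non-key records are independent. Each is distributed as a sample conditioned on its position.

Split the non-key positions at random into $\lfloor(N-n)/Q\rfloor\ge\lambda(s+1)$ disjoint groups of size $Q$. By independence, the conditional mutual informations of these groups with $Z$ sum to at most $H(Z)\le s+1$. Each group is distributed as $\mathcal I$, so
$$I(Z;x_{\mathcal I}\mid\Phi,\mathcal I)\le1/\lambda.$$
By Pinsker's inequality, redrawing these records independently of $Z$ costs at most $1/\sqrt\lambda$ in statistical distance. Replacing $\mathcal I$ by independent uniform positions costs at most $(Q+n)^2/N\le1/\lambda$.

The attack therefore receives independent samples, up to statistical distance $o(1)$, and its guess is an unqueried non-key. By (7) and Lemma 3, it wins with probability at least $\varepsilon+2\gamma-o(1)$ for infinitely many $\lambda$. This proves both parts. ∎

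## References

1. M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS 2022.
2. G. Almashaqbeh, A. Bishop, H. Tirmazi. Adversary resilient learned Bloom filters. ASIACRYPT 2025. arXiv:2409.06556.
3. I. Bercea, J. Houen, R. Pagh. Daisy Bloom filters. arXiv:2205.14894.
4. A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
5. E. Boyle, R. LaVigne, V. Vaikuntanathan. Adversarially robust property-preserving hash functions. ITCS 2019.
6. L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC 1978.
7. A. Chen, A. De, A. Vijayaraghavan. Learning a mixture of two subspaces over finite fields. arXiv:2010.02841.
8. D. Clayton, C. Patton, T. Shrimpton. Probabilistic data structures in adversarial environments. CCS 2019.
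9. M. Dietzfelbinger, R. Pagh. Succinct data structures for retrieval and approximate membership. ICALP 2008.
10. V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput., 2009.
11. M. Filić, K. Paterson, A. Unnikrishnan, F. Virdia. Adversarial correctness and privacy for probabilistic data structures. CCS 2022.
12. O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.
13. B. Green, F. Manners, T. Tao. Sumsets and entropy revisited. arXiv:2306.13403.
14. A. Guo, J. Li. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906.
15. N. Hopper, M. Blum. Secure human identification protocols. ASIACRYPT 2001.
16. J. Katz, J. S. Shin. Parallel and concurrent security of the HB and HB+ protocols. EUROCRYPT 2006.
17. T. Kraska, A. Beutel, E. Chi, J. Dean, N. Polyzotis. The case for learned index structures. SIGMOD 2018.
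18. S. Khot, D. Minzer, M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. FOCS 2018.
19. M. Mitzenmacher. A model for learned Bloom filters, and optimizing by sandwiching. NeurIPS 2018.
20. M. Naor, N. Oved. Bet-or-pass: adversarially robust Bloom filters. TCC 2022.
21. M. Naor, E. Yogev. Bloom filters in adversarial environments. CRYPTO 2015.
22. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
23. O. Reingold, L. Trevisan, S. Vadhan. Notions of reducibility between cryptographic primitives. TCC 2004.
24. P. Reviriego, J. A. Hernández, Z. Dai, A. Shrivastava. Learned Bloom filters in adversarial environments: a malicious URL detection use-case. HPSR 2021.
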